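# On the Order of Convergence of an Interpolatory Framework for Dominant Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mengi's subspace framework for the dominant poles of a descriptor system adds $q+1$ left and right blocks of directions per interpolation point. It is known to converge at least quadratically if consecutive iterates are close to a simple pole and the projected system is nondegenerate. Assuming such closeness and a weaker form of nondegeneracy, we replace the exponent $2$ by $2q+2$ for every $q\ge 0$. The earlier interpolation points raise the R-order further, to $2q+3$ for square systems and to more than $2q+5/2$ for rectangular ones. For square systems with generic input and output matrices, initialized by interpolation near the pole, we prove matching upper and lower bounds of order $2q+3$ with no assumption on the projected systems. These hold while the subspace dimension is at most half the number of other distinct finite eigenvalues. Finally, a modified framework attains R-order $2q+3$ locally at every simple, controllable and observable pole.

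**Key words.** dominant pole, descriptor system, projection, Hermite interpolation, order of convergence

**AMS subject classifications.** 65F15, 93C05, 93A15

## 1. Introduction

The peaks in the frequency response of a descriptor system
$$
Ex'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
$$
are usually caused by a few poles of its transfer function $H(s):=C(sE-A)^{-1}B+D$. Here $A,E\in\mathbb C^{n\times n}$ with $n\ge2$, $B\in\mathbb C^{n\times m}$, $C\in\mathbb C^{p\times n}$ and $D\in\mathbb C^{p\times m}$. This text is about how fast the framework of Mengi [10] converges to such a pole.

Throughout, the pencil $L(s):=A-sE$ is regular, and $\lambda$ is a simple finite eigenvalue of $L$. Its unit right and left eigenvectors $v,w$ satisfy
$$
Cv\neq0,\qquad w^*B\neq0, \tag{1.1}
$$
that is, $\lambda$ is observable and controllable. Then $w^*Ev\ne0$, and $(sE-A)^{-1}$ has a simple pole at $\lambda$ with residue $vw^*/(w^*Ev)$. The other eigenvalues need not be simple, and the index is arbitrary. All norms are 2-norms, and arithmetic is exact.

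**Definition 1.1 (Dominance).** The dominance of $\lambda$ is $\|Cv\|\,\|w^*B\|/(|w^*Ev|\,|\operatorname{Re}\lambda|)$. The most dominant poles of a system are those for which this quantity is largest.

### 1.1. Motivation

The framework of [10] computes the dominant poles of a projected system, then enlarges the projection subspaces so as to interpolate $H$ at these points. An integer $q$ controls how many derivatives are interpolated. The main result, [10, Theorem 4.3], is the bound
$$
|\mu_{j+1}-\lambda|\le \mathrm{const}\cdot|\mu_j-\lambda|^2 \tag{1.2}
$$
for consecutive iterates that are both sufficiently close to $\lambda$. It requires $q\ge1$ if $m=p$ and $q\ge2$ otherwise. It also requires the invertibility of a certain Hessian, and the lower bound
$$
\|CV_j\,\operatorname{adj}\big(W_j^*L(\mu_{j+1})V_j\big)\,W_j^*B\|\ge\beta \tag{1.3}
$$
for a prescribed $\beta>0$, where $V_j,W_j$ are orthonormal bases of the current subspaces.

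The bound (1.2) shows no gain from a larger $q$, and none from keeping the earlier interpolation points. It does not cover rectangular systems with $q=1$, for which fast convergence is observed in [10, Section 6]. Moreover, (1.3) concerns matrices produced by the algorithm, and it is not evident for which systems it holds.

### 1.2. Literature and Our Approach

The closest earlier results are (1.2) and the quadratic bound of Aziz, Mengi and Voigt [1] for related frameworks for nonlinear eigenvalue problems. We know of no later improvement of the exponent in (1.2). The dominant pole algorithm [9] converges quadratically [13], and has a subspace accelerated version [12]. Ostrowski's two-sided Rayleigh quotient iteration [11] is cubic, but projects onto one-dimensional spaces. Lin [8] expresses the error of a scalar reduced transfer function through the interpolation points and the reduced poles, assuming no breakdown. Shao and Nakatsukasa [15] bound pole errors by the error of a rational approximant on a contour.

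That memory raises the order of an iteration is classical [17]. Brent, Winograd and Wolfe [3] show that $d+2$ is the best order for root finders that use a function and its first $d$ derivatives at all past iterates. Our order $2q+3$ is this number for $d=2q+1$, the number of derivatives matched when $m=p$. A gain from memory in a subspace method for eigenvalue optimization is proved in [7].

Our upper bounds use two familiar ideas. One is to estimate the distance of an eigenvector from a subspace by interpolating a holomorphic vector function, as in [5, 16]. The other is that a Petrov–Galerkin eigenvalue error is of the size of the product of the left and right distances [2]. Two further arguments are needed. For rectangular systems, the interpolation directions vary antiholomorphically with the point. For the generic result, the points depend on $B$ and $C$, so genericity for fixed points is not enough. We use the classical Hankel form of the projected pencil [4], and reveal its entries in the order in which the algorithm uses them.

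### 1.3. Contributions and Outline

We prove the following.

1. For iterates close to $\lambda$, under a condition weaker than (1.3) and with no Hessian condition, (1.2) holds with exponent $2q+2$ for all $m,p$ and $q\ge0$. The R-order is at least $2q+3$ if $m=p$, and at least an explicit $\tau_q>2q+5/2$ otherwise (Theorem 3.3 and Corollary 3.4).
2. For $m=p$, generic $(B,C)$, and interpolatory initial subspaces with one point near $\lambda$, the order is exactly $2q+3$. No condition such as (1.3) is needed. The subspace dimension must be at most half the number of other distinct finite eigenvalues (Theorem 4.3).
3. With a modified extraction and fixed interpolation directions, R-order at least $2q+3$ holds for all $m,p$, assuming only that the first point is close to $\lambda$ (Theorem 5.1).

The orders in item 1 compare with [10] as follows.

| $q$ | [10], $m=p$ | [10], $m\ne p$ | here, $m=p$ | here, $m\neq p$ |
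|---|---|---|---|---|
| 0 | not covered | not covered | 3 | $>2.87$ |
| 1 | 2 | not covered | 5 | $>4.74$ |
| 2 | 2 | 2 | 7 | $>6.67$ |

Subspaces of $\mathbb C^n$ can grow only finitely often. Orders therefore refer to inequalities whose constants do not depend on the iteration number or on how close the starting point is.

Section 2 recalls the framework and estimates the quality of its subspaces. Sections 3, 4 and 5 contain the three results above.

## 2. The Subspace Framework

For a point $\mu$ that is not an eigenvalue of $L$, let
$$
\begin{aligned}
\mathcal V_\mu&:=\sum_{k=0}^q\operatorname{Ran}\big[\{L(\mu)^{-1}E\}^kL(\mu)^{-1}BP_R(\mu)\big],\\
\mathcal W_\mu&:=\sum_{k=0}^q\operatorname{Ran}\big[\{L(\mu)^{-*}E^*\}^kL(\mu)^{-*}C^*P_L(\mu)\big].
\end{aligned}
$$
Here $P_R(\mu)=I_m$ if $m\le p$, and $P_R(\mu)=H(\mu)^*$ otherwise. Likewise $P_L(\mu)=I_p$ if $p\le m$, and $P_L(\mu)=H(\mu)$ otherwise. We write $V_j,W_j$ for orthonormal bases of the subspaces $\mathcal V_j,\mathcal W_j$ below, and $L_j(s):=W_j^*L(s)V_j$.

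**Algorithm 2.1 (Mengi [10]).** Choose initial subspaces $\mathcal V_0,\mathcal W_0$. For $j=1,2,\dots$:

1. Compute the $\kappa$ most dominant poles of the system projected by $V_{j-1},W_{j-1}$. Select those that have not yet converged, and stop if there are none.
2. Form $\mathcal V_j,\mathcal W_j$ by adding $\mathcal V_\mu,\mathcal W_\mu$ to $\mathcal V_{j-1},\mathcal W_{j-1}$ for each selected $\mu$.

The algorithm is defined as long as the projected pencils are square and regular and the selected points are not eigenvalues of $L$. Let $Z_j$ be the set of points selected in iterations $1,\dots,j$, together with any points $\mu$ whose spaces $\mathcal V_\mu,\mathcal W_\mu$ were put into the initial subspaces. If $\kappa=1$, the point selected in iteration $j$ is called $\mu_j$.

Fix $r>0$ such that $\lambda$ is the only eigenvalue in $|s-\lambda|\le r$, and put
$$
e(s):=|s-\lambda|/r,\qquad Z_j^\circ:=\{\mu\in Z_j: e(\mu)<1\}.
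$$
The functions
$$
X(s):=(s-\lambda)(sE-A)^{-1}B,\quad Y(s):=(s-\lambda)C(sE-A)^{-1},\quad G(s):=(s-\lambda)H(s)
$$
are holomorphic on this closed disc, and nonzero at $\lambda$ by (1.1). Let
$$
M:=\max_{F\in\{X,Y,G\}}\ \max_{e(s)\le1}\frac{\|F(s)\|}{\|F(\lambda)\|}\ \ge 1 .
$$
For a given $j$, write $\delta_V:=\operatorname{dist}(v,\mathcal V_j)$ and $\delta_W:=\operatorname{dist}(w,\mathcal W_j)$.

**Lemma 2.2.** There is a constant $K\ge M$, depending only on $q$ and $M$, with the following properties.

1. If $m\le p$, then $\delta_V\le M\prod_{\mu\in Z_j^\circ}e(\mu)^{q+1}$.
2. If $m>p$, then $\delta_V\le Ke(\mu)^{q+1}$ for every $\mu\in Z_j^\circ$.
3. If $m>p$, then $\delta_V\le Ke(\mu)^{q+1}e(\mu')$ for all $\mu,\mu'\in Z_j^\circ$ with $e(\mu')\ge2e(\mu)$.

The same statements hold for $\delta_W$ with $m$ and $p$ interchanged.

*Proof.* The statements for $\delta_W$ follow from those for $\delta_V$ by passing to the adjoint system. Put $a:=q+1$. We have $X(\lambda)=\|X(\lambda)\|\,v\xi^*$ for a unit vector $\xi$. For $u\in\mathbb C^m$ with $\xi^*u=1$, define
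$$
\phi_u(z):=(I-V_jV_j^*)X(\lambda+rz)u\,/\,\|X(\lambda)\|,\qquad |z|\le1 .
$$
Then $\|\phi_u(z)\|\le M\|u\|$, and $\phi_u(0)=(I-V_jV_j^*)v$ has norm $\delta_V$.

The $k$th derivative of $L(s)^{-1}$ is $k!\{L(s)^{-1}E\}^kL(s)^{-1}$. Hence, if $\mu\in Z_j^\circ$ and $u\in\operatorname{Ran}P_R(\mu)$, then $\phi_u$ has a zero of order at least $a$ at $(\mu-\lambda)/r$. Divide $\phi_u$ by the Blaschke product with these zeros, and apply the maximum principle. This gives
$$
\delta_V\le M\|u\|\prod_{\mu\in Z_j^\circ:\ u\in\operatorname{Ran}P_R(\mu)}e(\mu)^{a}. \tag{2.1}
$$

*Part 1.* Take $u=\xi$ in (2.1).

*Part 2.* The function
$$
h(z):=G(\lambda+rz)^*Cv\,/\,(\|Cv\|\,\|G(\lambda)\|)
$$
is antiholomorphic, is bounded by $M$, and has $h(0)=\xi$. By the Schwarz lemma, $\|h(z)-\xi\|\le2M|z|$. So for $|z|\le1/(4M)$ we have $|\xi^*h(z)|\ge1/2$, and $u(z):=h(z)/(\xi^*h(z))$ satisfies
$$
\xi^*u(z)=1,\qquad \|u(z)-\xi\|=\frac{\|(I-\xi\xi^*)(h(z)-\xi)\|}{|\xi^*h(z)|}\le4M|z|\le1 . \tag{2.2}
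$$
Also $u(z)\in\operatorname{Ran}H(\lambda+rz)^*$ for $z\ne0$. Thus (2.1) gives $\delta_V\le2Me(\mu)^a$ if $e(\mu)\le1/(4M)$. Otherwise $\delta_V\le1\le(4M)^ae(\mu)^a$.

*Part 3.* If $e(\mu')>1/(4M)$, the claim follows from part 2 after enlarging $K$. Otherwise let $z_1:=(\mu-\lambda)/r$, $z_2:=(\mu'-\lambda)/r$ and $\phi_i:=\phi_{u(z_i)}$.

Write $\phi_1(z)=(z-z_1)^a\psi(z)$. The maximum principle gives $\|\psi(z)\|\le2M(4/3)^a$. The difference $\phi_2-\phi_1$ vanishes at $0$, and by (2.2) it is bounded by $6M^2|z_2|$. Now take the $q$th Taylor coefficient at $z_2$ in the identity
$$
\frac{\phi_2(z)}z=\frac{(z-z_1)^a}{z}\,\psi(0)+(z-z_1)^a\,\frac{\psi(z)-\psi(0)}z+\frac{\phi_2(z)-\phi_1(z)}z .
$$

- The left-hand side contributes $0$.
- The function $(z-z_1)^a/z$ is a monic polynomial of degree $q$ plus $(-z_1)^a/z$. So the first term on the right contributes $(1-(z_1/z_2)^a)\psi(0)$.
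- In the Leibniz expansion of the second term, every summand contains the factor $z_2-z_1$. By Cauchy's estimates it contributes $O(|z_2|)$.
- The third term is holomorphic and bounded by $6M^2|z_2|$, so it also contributes $O(|z_2|)$.

The implied constants depend only on $q$ and $M$. Since $|z_1/z_2|\le1/2$, we get $\|\psi(0)\|=O(|z_2|)$. Finally, $\delta_V=|z_1|^a\|\psi(0)\|$. ∎

## 3. Rate of Convergence of the Subspace Framework

We use the normalizations
$$
\Gamma:=\max\{\|L(\lambda)\|,\ r\|E\|\},\qquad \alpha:=r|w^*Ev|/\Gamma\in(0,1].
$$
Let $\theta$ be an eigenvalue of $L_j$ with $e(\theta)\le1$, for instance $\theta=\mu_{j+1}$. In place of (1.3) we require the following.

**Assumption 3.1.** For a prescribed $\gamma\in(0,1]$, every nonzero singular value of $L_j(\theta)$ is at least $\gamma\Gamma$.

This is implied by (1.3). Indeed, let $L_j(\theta)$ have singular values $\sigma_1\ge\dots\ge\sigma_d=0$. If $d=1$, there is nothing to check. If $d\ge2$, its adjugate has norm $\sigma_1\cdots\sigma_{d-1}$, and $\sigma_1\le2\Gamma$. Hence (1.3) gives
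$$
\sigma_{d-1}\ge\beta\big/\big(\|B\|\,\|C\|\,(2\Gamma)^{d-2}\big).
$$
As $d\le n$, Assumption 3.1 holds with a $\gamma$ determined by $\beta$ and the full system.

The next lemma is a finite-dimensional form of the product estimate in [2], with explicit constants.

**Lemma 3.2.** Suppose that Assumption 3.1 holds and that $e(\theta),\delta_V,\delta_W\le\alpha\gamma/10$. Then $e(\theta)\le4\delta_V\delta_W/(\alpha\gamma)$.

*Proof.* Put $t:=e(\theta)$, $T:=L_j(\theta)$, $x:=V_j^*v$ and $y:=W_j^*w$. The vectors $f:=v-V_jx$ and $g:=w-W_jy$ have norms $\delta_V$ and $\delta_W$. We have $L(\theta)=L(\lambda)-(\theta-\lambda)E$, $L(\lambda)v=0$ and $w^*L(\lambda)=0$. Therefore
$$
\|Tx\|\le\Gamma(\delta_V+t),\qquad \|T^*y\|\le\Gamma(\delta_W+t),
$$
$$
y^*Tx=g^*L(\lambda)f-(\theta-\lambda)(W_jy)^*EV_jx .
$$
Moreover, $r|(W_jy)^*EV_jx|\ge\Gamma(\alpha-\delta_V-\delta_W)$.

The pseudoinverse of $T$ satisfies $\|T^+\|\le1/(\gamma\Gamma)$ and $y^*Tx=(y^*T)T^+(Tx)$. Combining these relations,
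$$
t(\alpha-\delta_V-\delta_W)\le\delta_V\delta_W+(\delta_V+t)(\delta_W+t)/\gamma .
$$
Since $\gamma\le1$, it follows that
$$
\alpha\gamma t\le2\delta_V\delta_W+t(2\delta_V+2\delta_W+t)\le2\delta_V\delta_W+\alpha\gamma t/2 .\qquad∎
$$

Now define
$$
\varepsilon:=\frac{\alpha\gamma}{10K},\qquad K_0:=\frac{4K^2}{\alpha\gamma}.
$$
If some $\mu\in Z_j$ has $e(\mu)\le\varepsilon$, then Lemma 2.2 gives $\delta_V,\delta_W\le Ke(\mu)^{q+1}\le\alpha\gamma/10$. If also $e(\theta)\le\varepsilon$, then Lemma 3.2 applies.

When $m=p$, part 1 of Lemma 2.2 bounds both distances. When $m\ne p$, it bounds one of them, and part 3 bounds the other. We have proved the following result.

**Theorem 3.3 (Convergence of the Subspace Framework).** Consider Algorithm 2.1 with any $q\ge0$, any $\kappa$ and any initial subspaces. Let $\mu\in Z_j$, and let $\theta$ be an eigenvalue of $L_j$ that satisfies Assumption 3.1. If $e(\mu),e(\theta)\le\varepsilon$, then
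$$
e(\theta)\le K_0\,e(\mu)^{2q+2}. \tag{3.1}
$$
If in addition $m=p$, then
$$
e(\theta)\le K_0\prod_{s\in Z_j^\circ}e(s)^{2q+2}. \tag{3.2}
$$
If instead $m\ne p$, then for every $\mu'\in Z_j^\circ$ with $e(\mu')\ge2e(\mu)$,
$$
e(\theta)\le K_0\,e(\mu)^{q+1}e(\mu')\prod_{s\in Z_j^\circ}e(s)^{q+1}. \tag{3.3}
$$

With $\mu=\mu_j$ and $\theta=\mu_{j+1}$, the bound (3.1) contains (1.2). The constants depend only on $q,M,\alpha,\gamma$, and not otherwise on $n$, $j$ or the subspaces.

To state the resulting R-orders, let $\tau_q$ be the solution $\tau>1$ of
$$
\tau=(q+1)+\frac1\tau+(q+1)\frac{\tau}{\tau-1}. \tag{3.4}
$$
It is unique because the right-hand side decreases, and it is the largest root of $\tau^3-(2q+3)\tau^2+q\tau+1$. Substitution in (3.4) shows that $2q+5/2<\tau_q<2q+3$.

**Corollary 3.4.** Let $\kappa=1$ and $e_j:=e(\mu_j)$. Suppose that $e_1,\dots,e_{J+1}\le\varepsilon$, that $K_0e_1\le1/2$, and that Assumption 3.1 holds with $\theta=\mu_{j+1}$ for $j=1,\dots,J$. Then, for these $j$,
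$$
K_0e_{j+1}\le\begin{cases}(K_0e_1)^{(2q+2)(2q+3)^{j-1}}&\text{if }m=p,\\[2pt] (K_0e_1)^{(q+1)\tau_q^{\,j-1}}&\text{if }m\ne p.\end{cases}
$$

*Proof.* By (3.1) and induction, $e_{j+1}\le e_j/2$. In particular the iterates are distinct. Put $a:=q+1$, $x_j:=-\log(K_0e_j)>0$ and $y_j:=x_1+\dots+x_j$. Note that $K_0\ge1$.

If $m=p$, then (3.2) gives $x_{j+1}\ge2ay_j$. Hence $y_j\ge(2a+1)^{j-1}x_1$, and the claim follows.

If $m\ne p$, then (3.1) gives $x_2\ge2ax_1$. For $j\ge2$, (3.3) gives $x_{j+1}\ge ax_j+x_{j-1}+ay_j$. With $\tau=\tau_q$, the componentwise inequality
$$
(x_j,\ x_{j-1},\ y_j)\ \ge\ a\,\tau^{j-2}x_1\,\big(1,\ 1/\tau,\ \tau/(\tau-1)\big)
$$
holds for $j=2$. By (3.4) it passes from $j$ to $j+1$. ∎

## 4. Exact Order for Generic Square Systems

In this section $m=p$, and Assumption 3.1 is not made. We fix $A,E,\lambda$ and let $(B,C)$ vary. Let $n_0$ be the number of distinct finite eigenvalues of $L$ other than $\lambda$.

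As in [10, Section 5.1], the initial subspaces are interpolatory:
$$
\mathcal V_0=\sum_{\mu\in Z_0}\mathcal V_\mu,\qquad \mathcal W_0=\sum_{\mu\in Z_0}\mathcal W_\mu,\qquad Z_0=\{\rho,\rho_2,\dots,\rho_\varphi\}. \tag{4.1}
$$
The points $\rho_2,\dots,\rho_\varphi$, if there are any, are fixed and are not eigenvalues. The point $\rho\neq\lambda$ will be close to $\lambda$. The analysis allows step 1 of Algorithm 2.1 to select any eigenvalues of the projected pencil, including ones far from $\lambda$.

### 4.1. The Characteristic Polynomial of the Projected Pencil

By the Weierstrass form, there are invertible matrices $Q_L,Q_R$ such that
$$
Q_LL(\lambda+z)Q_R=\begin{bmatrix}-z&0\\0&I-zN\end{bmatrix}.
$$
Partition $Q_LB=\begin{bmatrix}b\\B'\end{bmatrix}$ and $CQ_R=\begin{bmatrix}c&C'\end{bmatrix}$, where $b$ is a row and $c$ is a column. The set $\Sigma:=\{z:\det(I-zN)=0\}$ consists of the other finite eigenvalues, shifted by $-\lambda$. So $N$ has $n_0$ distinct nonzero eigenvalues.

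For a sequence $\zeta=(\zeta_1,\dots,\zeta_k)$ in $\mathbb C\setminus\Sigma$, define
$$
\Omega_\zeta:=\prod_{i=1}^k(I-\zeta_iN),\qquad T_\zeta(z):=\big[\,C'N^{i+l}(I-zN)\Omega_\zeta^{-2}B'\,\big]_{i,l=0}^{k-1}.
$$
Let $b_k$ be the block row $(0,\dots,0,b)$ with $k$ blocks, and let $c_k$ be the corresponding block column ending in $c$. Set
$$
\Delta_\zeta(z):=b_k\operatorname{adj}(T_\zeta(z))\,c_k,\qquad
\chi_\zeta(z):=(\zeta_1\cdots\zeta_k)^2\det T_\zeta(z)-z\Delta_\zeta(z). \tag{4.2}
$$
The polynomial $\chi_\zeta$ has degree at most $km$, and its coefficients are continuous in $\zeta$. We write $\mathcal P_d$ for the polynomials of degree at most $d$, with $\mathcal P_{-1}=\{0\}$.

**Lemma 4.1.** Let $\zeta$ list the numbers $\mu-\lambda$, $\mu\in Z_j$, each $q+1$ times, so that $k=(q+1)|Z_j|$. If $\chi_\zeta\not\equiv0$, then $\dim\mathcal V_j=\dim\mathcal W_j=km$, and $\det L_j(\lambda+z)$ is a nonzero multiple of $\chi_\zeta(z)$.

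*Proof.* Let $[\zeta]f$ denote the divided difference, that is, the sum of the residues of $f(z)/\prod_i(z-\zeta_i)$ at the points $\zeta_i$. By partial fractions, the functionals $f\mapsto[\zeta](\pi f)$ with $\pi\in\mathcal P_{k-1}$ are exactly the linear combinations of the derivatives of orders $0,\dots,q$ at these points. Hence $\mathcal V_j$ is spanned by the columns of
$$
[\zeta]\big(z^{k-1-i}L(\lambda+z)^{-1}B\big),\qquad i=0,\dots,k-1,
$$
and similarly for $\mathcal W_j$.

Put $\omega:=\prod_l(-\zeta_l)\neq0$. The residue theorem gives
$$
[\zeta]\frac{z^{k-1-i}}{1-zx}=\frac{x^i}{\prod_l(1-\zeta_lx)},\qquad
[\zeta]\big(-z^{k-2-i}\big)=\begin{cases}0,&i<k-1,\\ 1/\omega,&i=k-1.\end{cases}
$$
The first is an identity of rational functions of $x$, so we may substitute $x=N$. Thus $\mathcal V_j=\operatorname{Ran}Q_R\widehat V$ and $\mathcal W_j=\operatorname{Ran}Q_L^*\widehat W$, where:

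- $\widehat V$ has first row $b_k/\omega$, above the block row $(N^i\Omega_\zeta^{-1}B')_{i<k}$;
- $\widehat W^*$ has first column $c_k/\omega$, beside the block column $(C'N^i\Omega_\zeta^{-1})_{i<k}$.

Therefore
$$
\widehat W^*Q_LL(\lambda+z)Q_R\widehat V=T_\zeta(z)-z\,\omega^{-2}c_kb_k .
$$
The determinant of this matrix is $\omega^{-2}\chi_\zeta(z)$. If it does not vanish identically, then $\widehat V$ and $\widehat W$ have full column rank. ∎

### 4.2. The Limiting Interpolation Points

If $\zeta_1=0$, then $\chi_\zeta(z)=-z\Delta_\zeta(z)$. So in the limit $\rho\to\lambda$, each new shifted point should be $0$ or a root of some $\Delta_\zeta$.

Accordingly, let $k_0:=\lfloor n_0/(2m)\rfloor$. We call a sequence $\zeta$ in $\mathbb C\setminus\Sigma$ of length $1\le k\le k_0$ a *chain* if each $\zeta_i$ either

- belongs to $\{0,\rho_2-\lambda,\dots,\rho_\varphi-\lambda\}$, or
- is a root of a polynomial $\Delta_{(\zeta_1,\dots,\zeta_l)}\not\equiv0$ with $1\le l<i$.

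The chains depend on $(B,C)$, but their number is bounded independently of $(B,C)$.

Let $T_\zeta(\infty)$ be the coefficient of $z$ in $T_\zeta(z)$, and define $\Delta_\zeta(\infty)$ by (4.2). Then $\Delta_\zeta(\infty)$ is the coefficient of $z^{km-1}$ in $\Delta_\zeta(z)$.

**Lemma 4.2.** There is a nonzero polynomial $\Phi$ in the entries of $B$ and $C$ such that, if $\Phi(B,C)\ne0$, every chain $\zeta$ satisfies
$$
\det T_\zeta(z)\ne0\quad\text{and}\quad\Delta_\zeta(z)\ne0\qquad\text{for all }z\in\Sigma\cup\{0,\infty\}. \tag{4.3}
$$

*Proof.* We may assume $k_0\ge1$.

*Step 1 (reduction to an almost sure statement).* After clearing denominators, the statement that $\zeta$ is a chain violating (4.3) is a Boolean combination of polynomial equations in $(B,C,\zeta)$. It thus defines a constructible set. By Chevalley's theorem, its projection onto the pairs $(B,C)$ is constructible. A constructible set either lies in the zero set of a nonzero polynomial or contains the complement of such a zero set. So it suffices to show that the bad pairs have measure zero.

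For almost every $C'$, the block column $(C'N^i)_{i<2k_0}$ has full row rank. It is enough to exhibit one such $C'$. Take $2k_0m$ eigenvectors of $N$ with distinct eigenvalues, and split them into $m$ groups of size $2k_0$. Let $C'$ map each vector of the $l$th group to the $l$th unit vector. On these eigenvectors the block column is, up to permutations, a direct sum of invertible Vandermonde matrices.

Fix any $C'$ with this rank property, and fix $b\ne0$ and $c\ne0$. Let $B'$ be a standard complex Gaussian matrix. By Fubini's theorem, it suffices to show that almost surely all chains satisfy (4.3).

*Step 2 (revealing the data).* At each stage of a chain, order the admissible next entries lexicographically. A *rule* prescribes which position in this list is taken at each stage, with the entry $0$ taken if the list is too short. Finitely many rules produce all chains. Fix one rule. It produces a random chain $\zeta_1,\dots,\zeta_{k_0}$, and we write $\Omega_k,T_k$ for the objects belonging to its first $k$ entries.

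Define the linear map
$$
\mathcal M_k:\mathcal P_{2k-1}\to\mathbb C^{m\times m},\qquad \mathcal M_k(\pi):=C'\pi(N)\Omega_k^{-2}B'.
$$
It determines $T_k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\zeta_i,\mathcal M_i$ for $i\le k$. Then $\zeta_{k+1}$ is $\mathcal F_k$-measurable. With $g(x):=1-\zeta_{k+1}x$, we have
$$
\mathcal M_{k+1}(g^2\pi)=\mathcal M_k(\pi)\qquad\text{for }\pi\in\mathcal P_{2k-1}. \tag{4.4}
$$

Given $\mathcal F_k$, the matrix $B'$ is a nondegenerate Gaussian on the affine space of matrices that yield the observed $\mathcal M_k$ at the observed points. This follows by induction. Given $\mathcal F_k$, the map $B'\mapsto\mathcal M_{k+1}$ is a fixed linear map, and by (4.4) its value implies the earlier constraints.

For $k<k_0$, the rank property makes this linear map onto the space of all linear maps $\mathcal P_{2k+1}\to\mathbb C^{m\times m}$. Hence, given $\mathcal F_k$, the map $\mathcal M_{k+1}$ is a nondegenerate Gaussian on the affine space defined by (4.4).

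*Step 3 (induction along the chain).* Fix $z\in\Sigma\cup\{0,\infty\}$. Put $h(x):=1-zx$ if $z$ is finite, and $h(x):=-x$ otherwise. We show by induction on $k$ that, almost surely, $T_k=T_k(z)$ is invertible and $\psi_k:=b_kT_k^{-1}c_k\neq0$. This is equivalent to (4.3) at $z$.

The blocks of $T_{k+1}$ are $\mathcal M_{k+1}(hx^{i+l})$. Pass from the monomial basis of $\mathcal P_k$ to the basis $g,gx,\dots,gx^{k-1},x^k$ on both sides. This change is unit triangular. It turns $T_{k+1}$, $b_{k+1}$, $c_{k+1}$ into
$$
\begin{bmatrix}T_k&U\\U'&\mathcal M_{k+1}(hx^{2k})\end{bmatrix},\qquad
\begin{bmatrix}-\zeta_{k+1}b_k&b\end{bmatrix},\qquad
\begin{bmatrix}-\zeta_{k+1}c_k\\c\end{bmatrix},
$$
where $U,U'$ consist of values of $\mathcal M_{k+1}$ on $gh\mathcal P_{2k-1}$. We claim that
$$
hx^{2k}\notin\mathcal U:=g^2\mathcal P_{2k-1}+gh\mathcal P_{2k-1}.
$$
If $\zeta_{k+1}=0$, then $g=1$, and the claim follows by comparing degrees. If $\zeta_{k+1}\ne0$, then every element of $\mathcal U$ vanishes at $1/\zeta_{k+1}$. The polynomial $hx^{2k}$ does not, because $\zeta_{k+1}\notin\Sigma\cup\{0\}$ and so $\zeta_{k+1}\ne z$.

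Condition on $\mathcal F_k$ and on the restriction of $\mathcal M_{k+1}$ to $\mathcal U$. Then $T_k,U,U'$ are fixed, whereas the Schur complement
$$
S:=\mathcal M_{k+1}(hx^{2k})-U'T_k^{-1}U
$$
has a density on $\mathbb C^{m\times m}$. So $\det T_{k+1}=\det T_k\det S\ne0$ almost surely. Block inversion gives
$$
\psi_{k+1}=\zeta_{k+1}^2\psi_k+\big(b+\zeta_{k+1}b_kT_k^{-1}U\big)\,S^{-1}\big(c+\zeta_{k+1}U'T_k^{-1}c_k\big).
$$
For $k=0$, the terms involving $T_k$ and $\psi_k$ are absent.

This rational function of $S$ is not identically zero. If $k=0$ or $\zeta_{k+1}=0$, it equals $bS^{-1}c$. Otherwise it tends to $\zeta_{k+1}^2\psi_k\neq0$ along $S=tI$ as $t\to\infty$. Hence $\psi_{k+1}\ne0$ almost surely. There are finitely many rules and values of $z$, so the proof is complete. ∎

### 4.3. Two-Sided Bounds

**Theorem 4.3 (Exact Order of the Subspace Framework).** Let $m=p$ and $\Phi(B,C)\neq0$, with $\Phi$ as in Lemma 4.2. There are constants $\varepsilon_0,r_0,K_1,K_2>0$ with the following property. Start Algorithm 2.1 from (4.1) with $0<|\rho-\lambda|<\varepsilon_0$, and let $j\ge0$ satisfy $2m(q+1)|Z_j|\le n_0$. Then:

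1. Both subspaces have dimension $m(q+1)|Z_j|$. The pencil $L_j$ is regular, and none of its eigenvalues is an eigenvalue of $L$.
2. The pencil $L_j$ has exactly one eigenvalue $\theta_j$ in $|s-\lambda|<r_0$, and
$$
K_1\prod_{\mu\in Z_j}|\mu-\lambda|^{2q+2}\le|\theta_j-\lambda|\le K_2\prod_{\mu\in Z_j}|\mu-\lambda|^{2q+2}.
$$
3. If $j\ge1$ and $\theta_{j-1}$ is selected in iteration $j$, then
$$
K_1|\theta_{j-1}-\lambda|^{2q+3}\le|\theta_j-\lambda|\le K_2|\theta_{j-1}-\lambda|^{2q+3}.
$$

In particular, if $\kappa=1$ and $\mu_j,\mu_{j+1}$ both lie in $|s-\lambda|<r_0$, then
$$
K_1|\mu_j-\lambda|^{2q+3}\le|\mu_{j+1}-\lambda|\le K_2|\mu_j-\lambda|^{2q+3}.
$$

*Proof.* Let $\mathcal C$ be the finite set of chains with first entry $0$. For $\zeta^0\in\mathcal C$ of length $k$, (4.3) shows that $\chi_{\zeta^0}=-z\Delta_{\zeta^0}$ has degree exactly $km$, a simple root at $0$, and no root in $\Sigma$. Hence, as $\zeta\to\zeta^0$, all roots of $\chi_\zeta$ converge to those of $\chi_{\zeta^0}$, with multiplicities. Choose $r_0$ so that all nonzero roots of the polynomials $\chi_{\zeta^0}$, $\zeta^0\in\mathcal C$, have modulus at least $2r_0$.

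Let $\zeta^{(j)}$ list the shifted points of $Z_j$ in order of appearance, each $q+1$ times, beginning with $\rho-\lambda$. Its length is at most $k_0$. We claim that the distance from $\zeta^{(j)}$ to the chains in $\mathcal C$ of the same length tends to $0$ as $\rho\to\lambda$, uniformly over all selections.

This is clear for $j=0$. Suppose that $\zeta^{(j)}$ is close to $\zeta^0\in\mathcal C$. Then $\chi_{\zeta^{(j)}}$ has full degree, and Lemma 4.1 applies. Its roots are close to those of $\chi_{\zeta^0}$, so they avoid $\Sigma$. They also avoid $0$, by (4.2), because $\det T_{\zeta^{(j)}}(0)\ne0$ and the entries of $\zeta^{(j)}$ are nonzero. This gives part 1 for $j$.

Appending roots of $\chi_{\zeta^0}$ to $\zeta^0$ gives a chain again, provided the length stays at most $k_0$. So $\zeta^{(j+1)}$ is close to $\mathcal C$ as well. The sequence can grow at most $k_0$ times, so the claim and part 1 follow by induction.

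For small $\varepsilon_0$, exactly one root $t_j=\theta_j-\lambda$ has modulus less than $r_0$, and $t_j\to0$ as $\rho\to\lambda$. By (4.2),
$$
t_j=\frac{\det T_{\zeta^{(j)}}(t_j)}{\Delta_{\zeta^{(j)}}(t_j)}\ \prod_{\mu\in Z_j}(\mu-\lambda)^{2q+2}.
$$
The quotient approaches the finite set of numbers $\det T_{\zeta^0}(0)/\Delta_{\zeta^0}(0)$, $\zeta^0\in\mathcal C$. These are finite and nonzero by (4.3). This proves part 2.

The points in $Z_j$ are uniformly bounded in modulus and in number. For every $\mu\in Z_{j-1}$, part 2 therefore gives
$$
|\theta_{j-1}-\lambda|=O(|\rho-\lambda|\,|\mu-\lambda|).
$$
Hence $\theta_{j-1}\notin Z_{j-1}$ when $\varepsilon_0$ is small. If $\theta_{j-1}$ is selected, the product in part 2 gains the factor $|\theta_{j-1}-\lambda|^{2q+2}$. All other new points are at distance at least $r_0$ from $\lambda$, so their factors are bounded above and away from zero. Comparing part 2 for $j-1$ and $j$ gives part 3, after adjusting $K_1,K_2$. ∎

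A nonzero polynomial vanishes only on a null set of complex pairs $(B,C)$, and only on a null set of real pairs. Likewise $\Phi(B,B^*)\ne0$ for almost every complex $B$. So the theorem applies almost everywhere in each of these three classes.

### 4.4. Two Examples

The first example shows that the dominance criterion can select the pole near $\lambda$ in every iteration.

**Example 4.4.** Let $E=I$ and $C=B^*$. Let $A$ be Hermitian with eigenvalues $0>\lambda>\lambda_2>\dots>\lambda_n$, and suppose that
$$
\|B^*v\|^2/|\lambda|>\|B^*(I-vv^*)\|^2/|\lambda_2| . \tag{4.5}
$$
Take $\kappa=1$ and $Z_0=\{\rho\}$ with $\rho$ real. By induction, all iterates are real and $\mathcal V_j=\mathcal W_j$. Lemma 2.2 gives $\delta_V\le Me(\rho)$ for all $j$.

The largest Ritz value $\theta$ and its unit Ritz vector $x$ satisfy
$$
(\lambda-\lambda_2)\sin^2\angle(x,v)\le\lambda-\theta\le\Gamma\delta_V^2 .
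$$
The other Ritz values are at most $\lambda_2$, and their vectors are orthogonal to $x$. Their dominance is therefore at most
$$
\big(\|B^*(I-vv^*)\|+\|B^*v\|\sin\angle(x,v)\big)^2/|\lambda_2|.
$$
By (4.5), if $\rho$ is close enough to $\lambda$, then $\theta$ is selected in every iteration. Assumption 3.1 then holds with $\gamma=(\lambda-\lambda_2)/(2\Gamma)$, and all hypotheses of Corollary 3.4 hold throughout the run.

For almost every $B$ satisfying (4.5), Theorem 4.3 applies too. Since $n$ is arbitrary, neither the exponent in (3.2) nor the order $2q+3$ in Corollary 3.4 can be increased, for any $m$ and $q$.

The second example shows that neither Assumption 3.1 in Theorem 3.3 nor genericity in Theorem 4.3 can simply be omitted.

**Example 4.5.** Let $m=p=q=1$, $n_0\ge4$, $Z_0=\{\rho\}$ and $t:=\rho-\lambda$. Choose $bc=1$, $C'B'=0$ and $C'NB'=1$. For $\zeta=(t,t)$ we have $C'\Omega_\zeta^{-2}B'=4t+O(t^2)$, and (4.2) becomes
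$$
\chi_\zeta(z)=(1+O(t))\,z^2-(4t+O(t^2))\,z-t^4(1+O(t)).
$$
Its roots are asymptotic to $4t$ and $-t^3/4$. Both reduced poles tend to $\lambda$, but neither has error $O(t^4)$.

## 5. Practical Details: A Safeguarded Extraction

Two changes remove both the exceptional systems and the restriction to $m=p$ from the upper bound of order $2q+3$. Neither needs additional solves with $L$. They are meant for the local phase, after a point $\mu_1$ near $\lambda$ has been selected, and they do not test dominance again.

The first change is to use $P_R(\mu_1)$ and $P_L(\mu_1)$ at all later points. This has no effect when $m=p$.

The second change combines Jia's refined vectors [6] with the two-sided Rayleigh quotient [11]. A randomized way to stabilize such extractions is given in [14]. Given a point $s_i$, let $x\in\mathcal V_j$ and $y\in\mathcal W_j$ be unit vectors that minimize $\|L(s_i)x\|$ and $\|L(s_i)^*y\|$. Set
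$$
s_{i+1}:=y^*Ax/y^*Ex. \tag{5.1}
$$
The *safeguarded framework* starts (5.1) from $s_0=\mu_j$. It takes $\mu_{j+1}:=s_\ell$ with $\ell:=\lceil\log_2(2q+3)\rceil$, and expands the subspaces at this point.

Let $\gamma_*\Gamma$ be the smallest nonzero singular value of $L(\lambda)$, and put $K_*:=32M^2/(\alpha\gamma_*)$. These quantities involve only the full system.

**Theorem 5.1.** Let $m,p$, $q\ge0$ and the initial subspaces be arbitrary, and suppose that $K_*e(\mu_1)\le1/2$. Then the safeguarded framework is well defined until an iterate equals $\lambda$, and
$$
K_*e(\mu_{j+1})\le\big(K_*e(\mu_1)\big)^{(2q+2)(2q+3)^{j-1}}\qquad\text{for } j\ge1.
$$

*Proof.* Write $e_i:=e(\mu_i)$, and suppose inductively that $e_1>\dots>e_j>0$. Put $\Pi:=\prod_{i\le j}e_i^{q+1}$. The directions are fixed and $e_1\le1/(4M)$. So (2.1) and (2.2), and their counterparts for the adjoint system, give $\delta_V,\delta_W\le2M\Pi$.

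Consider a step of (5.1) with $t:=e(s_i)\le1/(2K_*)$. Put $\eta:=4M\max\{\Pi,t\}$, so that $\eta\le\alpha\gamma_*/16$. Comparing $x$ with the normalized projection of $v$ onto $\mathcal V_j$ gives $\|L(s_i)x\|\le\Gamma(\delta_V+t)$. Hence
$$
\|L(\lambda)x\|\le\Gamma(\delta_V+2t)\le\Gamma\eta,
$$
and likewise $\|L(\lambda)^*y\|\le\Gamma\eta$.

It follows that $\sin\angle(x,v)$ and $\sin\angle(y,w)$ are at most $\eta/\gamma_*\le\alpha/16$. After a choice of phases, $\|x-v\|$ and $\|y-w\|$ are at most $\alpha/8$. Thus $r|y^*Ex|\ge\Gamma\alpha/2$, and the step is well defined.

The identity $L(\lambda)=L(\lambda)L(\lambda)^+L(\lambda)$ gives $|y^*L(\lambda)x|\le\Gamma\eta^2/\gamma_*$. Therefore
$$
e(s_{i+1})=\frac{|y^*L(\lambda)x|}{r|y^*Ex|}\le\frac{2\eta^2}{\alpha\gamma_*}=K_*\max\{\Pi,t\}^2 .
$$
By induction on $i\ge1$,
$$
K_*e(s_i)\le\max\big\{(K_*\Pi)^2,\ (K_*e(s_0))^{2^i}\big\}. \tag{5.2}
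$$

Put $\nu:=2q+2$, $x_j:=-\log(K_*e_j)$ and $y_j:=x_1+\dots+x_j$. Then (5.2) gives
$$
x_{j+1}\ge\min\{\nu y_j,\ (\nu+1)x_j\}.
$$
In particular $e_{j+1}<e_j$. The inequalities $x_j\ge\nu(\nu+1)^{j-2}x_1$ and $y_j\ge(\nu+1)^{j-1}x_1$ hold for $j=1$, and pass from $j$ to $j+1$. ∎

The estimate (5.2) holds for any $s_0$ with $K_*e(s_0)\le1/2$. So (5.1) can also be started from a dominant reduced pole that is this close to $\lambda$, whether or not Assumption 3.1 holds for it.

## 6. Concluding Remarks

Under hypotheses weaker than those of the quadratic bound in [10], the framework has R-order at least $2q+3$ for square systems and at least $\tau_q$ for rectangular ones. For generic square systems, in the setting of Theorem 4.3, the order is exactly $2q+3$ and no nondegeneracy has to be assumed. The choice $q=1$ used in the experiments of [10] thus gives order five in that setting.

We have not determined the exact order of the unmodified framework for $m\ne p$, and do not claim that $\tau_q$ is sharp. The constants in Theorem 4.3 depend on the system and are not explicit. All results are local, and they do not guarantee that the framework finds the most dominant pole from an arbitrary start.
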